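# Parametrized Bandits with Changing Arm Sets: The Regret Exponents 1/4, 1/3, 2/5 and 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandits with binary rewards whose success probabilities are logistic functions of known attribute vectors and an unknown preference vector in $\mathbb R^n$. At each timestep a catalog of at most $m$ arms is offered, and each catalog spans $\mathbb R^n$ with a fixed conditioning. We take the worst case over catalogs and the average over the preference vector. For fixed $n$ and $m$, we determine the optimal regret up to logarithmic factors. It is $T^{1/4}$ for a fixed catalog, $T^{1/3}$ for i.i.d. catalogs, $T^{2/5}$ for an arbitrary sequence of catalogs, and $T^{1/2}$ for catalogs that react to past rewards. No gap or margin is assumed, and the best arms need not be diverse. One algorithm attains all four rates without knowing the regime, the horizon or the prior. In contrast, optimism and Thompson sampling can have regret $T^{1/2-o(1)}$ even on a fixed catalog.

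## I. INTRODUCTION

### A. Motivation

An online store shows one item to each visitor and observes whether it is bought. Jiang and Srikant [1] modelled the purchase probability as a logistic function of the item's attributes and an unknown preference vector $z^*$. Their Two-Phase Algorithm alternates between testing $n$ linearly independent items and showing the item that looks best. Its regret is nearly logarithmic for a finite catalog, and of order $\sqrt T$ when the catalog is a sphere. They proposed time-dependent catalogs as an extension.

This leaves two questions. How much does a finite catalog help at a given horizon, and how much of the benefit survives when the catalog changes?

The two usual criteria do not answer them. Logarithmic bounds have constants that depend on the catalog and on $z^*$, and these can be arbitrarily large. The worst case over both gives $\sqrt T$ in every setting, because an adversary can place a near-tie exactly at $z^*$. A supplier who does not know $z^*$ cannot do that. We therefore take the worst case over catalogs and the average over $z^*$.

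Under this criterion, the ways in which a catalog can change have different polynomial prices. All of them are attained by combining forced exploration, as in [1], with optimism. Neither ingredient is sufficient alone.

### B. Model

Let $n\ge2$, let $Z$ be the closed unit ball of $\mathbb R^n$, and let $\pi$ be the uniform distribution on $Z$. A *catalog* is a set $U\subset Z$ of at most $m$ arms such that

$$\max_{u\in U}|u^Tx|\ge\lambda\|x\|\qquad\forall x\in\mathbb R^n. \tag{1}$$

Here $\lambda>0$ is fixed. This is a uniform version of the rank assumption in [1]. It says that informative arms are available, though they may be far from optimal.

At timestep $t$ the policy sees a catalog $U_t$, pulls $u_t\in U_t$, and receives

$$X_t\sim\mathrm{Ber}\big(f(u_t^Tz^*)\big),\qquad f(x)=\frac1{1+e^{-x}}.$$

Let $h_U(z)=\max_{u\in U}u^Tz$, and let $u_U(z)$ be a maximizer, with ties broken by a fixed rule. When $z^*=z\in Z$, define

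$$r_t=f(h_{U_t}(z))-f(u_t^Tz),\qquad R_T(z)=E_z\sum_{t=1}^Tr_t,\qquad \bar R_T=\int R_T(z)\,\pi(dz).$$

We consider four regimes.

- **Fixed:** $U_t=U$ for all $t$.
- **I.i.d.:** the $U_t$ are independent draws from any distribution $\nu$.
- **Arbitrary:** $U_1,U_2,\dots$ is any deterministic sequence.
- **Adaptive:** $U_t$ is any function of the past catalogs, pulls and rewards.

In every regime the mechanism that generates the catalogs is chosen before $z^*$ is drawn. Throughout, $T\ge2$, and $c,C$ denote positive constants that depend only on $n$ and $\lambda$ and may change from line to line. Up to such constants, our bounds on the worst-case value of $\bar R_T$ are as follows.

| Catalogs | Lower bound, any policy | Upper bound, Algorithm 1 |
|---|---|---|
| Fixed | $\min\{mT^{1/4},\sqrt T\}$ | $\min\{mT^{1/4},\sqrt T\}\log T$ |
| I.i.d. | $\min\{(m^2T)^{1/3},\sqrt T\}$ | $m^nT^{1/3}\log^{2n+3}T$ |
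| Arbitrary | $\min\{(mT)^{2/5},\sqrt T\}$ | $\min\{(mT)^{2/5},\sqrt T\}\log T$ |
| Adaptive | $\sqrt T$ | $\sqrt T\log T$ |

The lower bounds assume $m\ge n+2$, $\lambda\le1/(8\sqrt n)$ and large $T$. The upper bounds also hold, with an extra factor $\phi$, for every prior bounded by $\phi\pi$. In particular, they cover a small uniform perturbation of any interior preference vector.

### C. Prior Work

Lai and Robbins [2] found the optimal coefficient of $\log T$ for independent arms. Lattimore and Szepesvári [3] did so for linear bandits with a fixed finite arm set. Hao *et al.* [4] and Tirinzoni *et al.* [5] treated finitely many randomly recurring arm sets. These logarithmic rates are not uniform over arm sets.

Bounds that are uniform over arm sets have order $\sqrt T$, up to logarithms, for both linear [6], [7] and logistic rewards [8], [9]. Russo and Van Roy [10] proved Bayesian bounds of this order for Thompson sampling. Rusmevichientong and Tsitsiklis [11] showed that it is the right Bayesian order on the sphere. Polylogarithmic Bayesian bounds are known for independent arms [12], and for finite linear bandits with constants that depend on the arm set [11], [13]. To our knowledge, no exponent below $1/2$ was known to hold uniformly in any of our regimes.

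Faster rates for changing arms have been obtained by restricting their distribution, through margin and diversity conditions [14], [15] or random perturbation of the arms [16], [17]. The closest of these works is Raghavan *et al.* [17], who obtain Bayesian regret $\tilde O(T^{1/3})$ for an optimistic algorithm with Gaussian-perturbed arms. Our arms are not perturbed, and optimism does not attain that rate in our model.

Several of our ingredients have earlier sources.

- Optimism and Thompson sampling are known to neglect informative but suboptimal arms [3], [18]. Our fixed-catalog lower bounds build on the example in [3], where the loss is an arbitrarily large constant factor.
- A condition like (1) is used for sparse bandits in [19].
- The rarity of near-ties under a random objective is used in [17] and in smoothed analysis [20].
- Scheduling by equalizing regret estimates is used for model selection in [21].

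The main new tool is Lemma 4.2, a volume bound for families of piecewise-affine convex functions that does not depend on the size of the family.

## II. BALANCED TWO-PHASE ALGORITHM

Before timestep $t$, let $\hat z_t$ maximize the likelihood of all past rewards over $Z$. Define

$$V_t=I+\sum_{i<t}u_iu_i^T,\qquad \beta_t=12\sqrt{n\log t}+2,\qquad \|u\|_t=\beta_t\sqrt{u^TV_t^{-1}u}.$$

We also write $\|x\|_V^2=x^TVx$ for a matrix $V$.

**Algorithm 1: Balanced Two-Phase Algorithm**

Start with $N=0$ and $\hat R=0$. At each timestep $t$, do one of the following.

1. **Phase 1, if $N<\hat R$.** Let $x_t$ be a unit eigenvector for the smallest eigenvalue of $V_t$. Pull $u_t\in\arg\max_{u\in U_t}|u^Tx_t|$, and add $1$ to $N$.
2. **Phase 2, if $N\ge\hat R$.** Pull $u_t\in\arg\max_{u\in U_t}\{u^T\hat z_t+2\|u\|_t\}$, and add to $\hat R$ the quantity
$$\hat r_t=\min\Big\{1,\ \max_{v\in U_t}\big[(v-u_t)^T\hat z_t+\|v-u_t\|_t\big]\Big\}.$$

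The number $\hat r_t\in[0,1]$ is an upper confidence bound on the regret of the current pull. It vanishes when all plausible preference vectors agree on the best arm. Phase 1 receives one pull for each unit of regret that Phase 2 cannot rule out. This rule replaces the scheduling function of [1].

Let $N_t$ and $\hat R_t$ be the values of the counters before timestep $t$. By induction, $|N_t-\hat R_t|\le1$. Note that the phase is decided before $U_t$ is seen.

## III. ANALYSIS, FIXED AND ARBITRARY CATALOGS

### A. Bounds for a Given Preference Vector

This subsection applies to all four regimes. Fix $z^*=z$. Call timestep $t$ *good* if $\|\hat z_t-z\|_{V_t}\le\beta_t$. The first lemma is standard.

**Lemma 3.1.** Under any policy, timestep $t$ is good with probability at least $1-t^{-2}$, and

$$\sum_{t\le T}\|u_t\|_t^2\le C\log^2T.$$

*Proof:* Let $Y_t=\sum_{i<t}(X_i-f(u_i^Tz))u_i$. The noise is conditionally $\frac12$-sub-Gaussian. The self-normalized inequality [6, Theorem 1] therefore states that, with probability at least $1-\alpha$,

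$$\|Y_t\|_{V_t^{-1}}^2\le\tfrac12\log\big(\sqrt{\det V_t}/\alpha\big).$$

Since $\det V_t\le t^n$, the right side is at most $n\log t$ when $\alpha=t^{-2}$.

Put $x=\|\hat z_t-z\|_{V_t}$. The log-likelihood at $\hat z_t$ is at least that at $z$, and $f'\ge1/6$ on $[-1,1]$. Taylor's theorem gives

$$0\le\|Y_t\|_{V_t^{-1}}\,x-\tfrac1{12}(x^2-4).$$

Hence $x\le12\|Y_t\|_{V_t^{-1}}+2$, which proves the first claim.

For the second, $u_t^TV_t^{-1}u_t\le1$ implies $u_t^TV_t^{-1}u_t\le2\log(\det V_{t+1}/\det V_t)$. Sum over $t$ and multiply by $\beta_T^2$. $\square$

**Lemma 3.2.** Under Algorithm 1, the smallest eigenvalue of $V_t$ is at least $\lambda^2N_t/(2n^2)$.

*Proof:* Let $\Phi_t=\operatorname{tr}V_t^{-1}$, which is nonincreasing. In Phase 1, condition (1) gives

$$\|V_t^{-1}u_t\|\ge|x_t^TV_t^{-1}u_t|\ge\lambda\Phi_t/n.$$

By the Sherman–Morrison formula, $\Phi_{t+1}\le\Phi_t-\lambda^2\Phi_t^2/(2n^2)$. Each Phase 1 pull thus increases $1/\Phi_t$ by at least $\lambda^2/(2n^2)$. The smallest eigenvalue of $V_t$ is at least $1/\Phi_t$. $\square$

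Define

$$B_U(z,\delta)=h_U(z+\delta)-u_U(z)^T(z+\delta).$$

This is the loss from keeping the best arm for $z$ when the preference vector moves to $z+\delta$. It is nonnegative and convex in $\delta$. With $e_1,\dots,e_n$ the standard basis, let

$$\mathcal E_t=\big\{\pm6\sqrt n\,\beta_tV_t^{-1/2}e_i:1\le i\le n\big\}.$$

**Lemma 3.3.** In every Phase 2 timestep, $\hat r_t\le3\|u_t\|_t$. If the timestep is also good, then

$$r_t\le\hat r_t\le2\max_{\delta\in\mathcal E_t}B_{U_t}(z,\delta), \tag{2}$$

$$|\delta^Tu_{U_t}(z)|\le18\sqrt n\,\|u_t\|_t\qquad\forall\delta\in\mathcal E_t. \tag{3}$$

*Proof:* By the choice of $u_t$ and the triangle inequality, every $v\in U_t$ satisfies

$$(v-u_t)^T\hat z_t+\|v-u_t\|_t\le3\|u_t\|_t-\|v\|_t.$$

This proves the first claim. In a good timestep the left side is at least $(v-u_t)^Tz$. Taking $v=u_{U_t}(z)$ gives $r_t\le\hat r_t$ and $\|v\|_t\le3\|u_t\|_t$. Inequality (3) follows because $|\delta^Tv|\le6\sqrt n\|v\|_t$ on $\mathcal E_t$.

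It remains to prove the second inequality in (2). Write $h=h_{U_t}$ and $B=B_{U_t}$. The Phase 2 rule maximizes $u^Ty$ jointly over $u\in U_t$ and $\|y-\hat z_t\|_{V_t}\le2\beta_t$. So $h(y)=u_t^Ty$ for some such $y$. Also, $\hat r_t\le h(y')-u_t^Ty'$ for some $y'$ with $\|y'-\hat z_t\|_{V_t}\le\beta_t$. Since $h(2y-y')\ge2h(y)-u_t^Ty'$,

$$\begin{aligned}\hat r_t&\le h(y')+h(2y-y')-2h(y)\\&=B(z,y'-z)+B(z,2y-y'-z)-2B(z,y-z).\end{aligned}$$

Drop the last term. The other two displacements have $V_t$-norm at most $6\beta_t$, so they lie in the convex hull of $\mathcal E_t$. Convexity of $B$ finishes the proof. $\square$

For $\epsilon\in(0,1]$, put $N^\epsilon=72n^3\beta_T^2/(\lambda\epsilon)^2$. Call a timestep $t\le T$ *settled* if it is a good Phase 2 timestep with $N_t\ge N^\epsilon$. By Lemma 3.2, in a settled timestep every $\delta\in\mathcal E_t$ has $\|\delta\|\le\epsilon$. The parameter $\epsilon$ appears only in the analysis.

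**Lemma 3.4.** For every $z\in Z$ we have $R_T(z)\le C\sqrt T\log T$. For every $\epsilon\in(0,1]$ we also have

$$R_T(z)\le\frac{C\log T}{\epsilon^2}+2E_z\sum_{t\text{ settled}}\hat r_t. \tag{4}$$

*Proof:* Phase 1 costs at most $N_{T+1}\le\hat R_{T+1}+1$. The good Phase 2 timesteps cost at most $\hat R_{T+1}$. In expectation, fewer than two timesteps are not good. Thus

$$R_T(z)\le2E_z\hat R_{T+1}+3.$$

The first bound follows from $\hat r_t\le3\|u_t\|_t$, Lemma 3.1 and the Cauchy–Schwarz inequality.

By the rule for choosing phases, the Phase 2 timesteps with $N_t<N^\epsilon$ contribute at most $N^\epsilon+1$ to $\hat R_{T+1}$. Those that are not good contribute at most $2$ in expectation. This proves (4). $\square$

### B. Upper-bound Results

Let $\rho_U(z)$ be the distance from $z$ to the set of vectors for which $U$ has more than one best arm. The origin is such a vector, so $\rho_U\le1$ on $Z$. By (2), a settled timestep with $\rho_{U_t}(z)>\epsilon$ has $\hat r_t=0$.

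We will twice use the following fact. If $K\subseteq K'$ are convex bodies, then

$$\operatorname{vol}\{z\in K:\operatorname{dist}(z,\partial K)\le\epsilon\}\le\epsilon\cdot\operatorname{area}(\partial K'). \tag{5}$$

Indeed, the left side is the integral of the surface areas of the inner parallel bodies of $K$, and surface area is monotone on convex bodies.

**Lemma 3.5.** For every catalog, $\pi(\rho_U\le\epsilon)\le nm\epsilon$.

*Proof:* For each arm, the set of $z\in Z$ for which it is a best arm is convex. Apply (5) to these $m$ sets, with $K'=Z$. $\square$

**Theorem 3.6.** Algorithm 1 has $\bar R_T\le C\sqrt T\log T$ in all four regimes. Moreover:

(a) For a fixed catalog, $R_T(z)\le C\rho_U(z)^{-2}\log T$ and $\bar R_T\le CmT^{1/4}\log T$.

(b) For an arbitrary sequence of catalogs, $\bar R_T\le C(mT)^{2/5}\log T$.

*Proof:* The first statement follows from Lemma 3.4.

For (a), take $\epsilon=\rho_U(z)/2$ in (4), so that the sum vanishes. Combining the two bounds of Lemma 3.4 and using Lemma 3.5,

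$$\bar R_T\le C\log T\int\min\{\rho_U^{-2},\sqrt T\}\,d\pi\le C\log T\int_0^{\sqrt T}\frac{nm}{\sqrt x}\,dx\le CmT^{1/4}\log T.$$

For (b), let $M(z)$ be the number of $t\le T$ with $\rho_{U_t}(z)\le\epsilon$. By Lemmas 3.1 and 3.3, the sum in (4) is at most $C\sqrt{M(z)}\log T$. By Lemma 3.5, $\int M\,d\pi\le nm\epsilon T$. Jensen's inequality gives

$$\bar R_T\le C\big(\epsilon^{-2}+\sqrt{m\epsilon T}\big)\log T.$$

Choose $\epsilon=(mT)^{-1/5}$. $\square$

**Corollary 3.7.** For every sequence of catalogs, $R_T(z)=O(T^{2/5}\log^3T)$ for almost every $z\in Z$.

*Proof:* Apply Markov's inequality to part (b) at $T=2^j$. Then use the Borel–Cantelli lemma and the monotonicity of $R_T$ in $T$. $\square$

**Remark 3.8.** The constants in this section are polynomial in $n$ and $1/\lambda$. The bound $C\sqrt T\log T$ does not use $m$, so it also covers compact catalogs such as the sphere.

## IV. ANALYSIS, I.I.D. CATALOGS

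In Theorem 3.6(b), near-ties occupy a fraction of order $\epsilon$ of the timesteps, and they are charged $\sqrt{\epsilon T}$. For i.i.d. catalogs we reduce the charge to about $\epsilon\sqrt T$. The reason is that the best arms of other catalogs usually supply the information needed to resolve a near-tie.

The difficulty is that the poorly observed directions depend on $z$. A bound for each fixed direction is therefore not enough. The proof has three steps.

- For any finite list of catalogs, few points $z$ admit a small displacement that matters for one catalog and is invisible to the best arms of all the others.
- Sampling the list from $\nu$ turns this into an inequality that is uniform over directions.
- That inequality is applied to the directions in $\mathcal E_t$.

### A. A Volume Bound

Let $h_1,\dots,h_k$ be functions on $\mathbb R^d$, with $d\le n$. Suppose each is a maximum of at most $m$ affine functions whose gradients have norm at most $1$. At a point of differentiability, write

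$$B_j(z,\delta)=h_j(z+\delta)-h_j(z)-\delta^T\nabla h_j(z).$$

For $h_j=h_U$ this equals $B_U(z,\delta)$. Fix $\epsilon,b\in(0,1]$, and set

$$\ell=\log\frac4{\epsilon b},\qquad\eta_d=\frac1{32\sqrt d},\qquad\gamma_0=1,\qquad\gamma_d=\frac{\eta_d\gamma_{d-1}}4.$$

Call $z$ *blind at level $b$* if all the functions are differentiable at $z$ and there are an index $j$ and a vector $\delta$ with

$$\|\delta\|\le\epsilon,\qquad B_j(z,\delta)\ge b,\qquad|\delta^T\nabla h_i(z)|\le\gamma_db\quad\forall i\ne j. \tag{6}$$

The set of blind points is semialgebraic, and hence measurable.

We will remove one dimension at a time, using a large gradient as the pivot. Call a set $A$ *controlled* if there is a number $L$ such that every $h_j$ is $L$-Lipschitz on $A$ and one of the following holds:

(i) $L\le b/4$;

(ii) for a single index $p$, $\|\nabla h_p\|\ge\eta_dL$ at every point of $A$ where $h_p$ is differentiable.

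A subset of a controlled set is controlled.

**Lemma 4.1.** Let $Q$ be an axis-parallel cube of side $D$, and let $\sigma>0$. For all $x\in Q$ outside a set of volume at most $C\ell\sigma D^{d-1}$, the closed ball of radius $\sigma$ about $x$ is controlled.

*Proof:* Put $s=16\sqrt d\,\sigma$. For $\xi\in\{\pm e_1,\dots,\pm e_d\}$, define

$$g_\xi(x)=\max\Big\{\eta_db,\ \max_jh_j'(x;\xi)\Big\},$$

where $h_j'(x;\xi)$ is the one-sided directional derivative. By convexity, $g_\xi$ is nondecreasing along every line in direction $\xi$. Its values lie in $[\eta_db,1]$. The integral of

$$\log g_\xi(x+s\xi)-\log g_\xi(x-s\xi)$$

along such a line is therefore at most $2s\log(1/(\eta_db))$. By Markov's inequality and Fubini's theorem, all $x\in Q$ outside a set of the stated volume satisfy

$$g_\xi(x+s\xi)\le2g_\xi(x-s\xi)\qquad\forall\xi. \tag{7}$$

Fix such an $x$, and let $G=\max_\xi g_\xi(x+s\xi)$. Then $h_j(x+s\xi)\le h_j(x)+sG$ for all $j$ and $\xi$. The convex hull of the points $x+s\xi$ contains the ball of radius $s/\sqrt d$ about $x$. On that ball, convexity and reflection about $x$ give $|h_j-h_j(x)|\le sG$. Hence every $h_j$ is Lipschitz with constant $L=4\sqrt d\,G$ on the ball of half that radius. This ball contains the ball of radius $\sigma$.

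If $G\le2\eta_db$, then $L\le b/4$ and (i) holds.

Otherwise, let $\xi$ attain $G$. By (7), some $p$ has $h_p'(x-s\xi;\xi)\ge G/2$, so $h_p(x)-h_p(x-s\xi)\ge sG/2$. If $\|y-x\|\le\sigma$ and $h_p$ is differentiable at $y$, then

$$\nabla h_p(y)^T(y-x+s\xi)\ge h_p(y)-h_p(x-s\xi)\ge\frac{sG}2-L\sigma=\frac{sG}4.$$

Since $\|y-x+s\xi\|\le2s$, we get $\|\nabla h_p(y)\|\ge G/8=\eta_dL$. This is (ii). $\square$

**Lemma 4.2.** In any Borel set $S\subset\mathbb R^d$ of diameter at most $D\le2$, the points that are blind at level $b$ have volume at most

$$C(m\ell^2)^d\,\epsilon D^{d-1}.$$

The bound does not depend on $k$.

*Proof:* We use induction on $d$. In dimension $0$ there are no blind points. Let $d\ge1$. We may assume $D\ge\epsilon$, since otherwise the claim is trivial.

*Step 1: decomposition.* Enclose $S$ in a cube $Q$ of side $D$, and consider its dyadic subcubes of side at least $\epsilon$. Call such a cube $P$ *regular* if its closed $\epsilon$-neighborhood $P^+$ is controlled.

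If $P$ has side $\sigma$, then the ball of radius $(\sqrt d+1)\sigma$ about any point of $P$ contains $P^+$. By Lemma 4.1, the irregular cubes of side $\sigma$ have total volume at most $C\ell\sigma D^{d-1}$.

Let $\mathcal P$ be the family of maximal regular cubes. Each of them is either $Q$ or the child of an irregular cube. So those of side $\sigma$ also have total volume at most $C\ell\sigma D^{d-1}$. There are at most $C\ell$ possible sides, and therefore

$$\sum_{P\in\mathcal P}\operatorname{side}(P)^{d-1}\le C\ell^2D^{d-1}. \tag{8}$$

The part of $Q$ not covered by $\mathcal P$ lies in irregular cubes of side less than $2\epsilon$. Its volume is at most $C\ell\epsilon D^{d-1}$.

*Step 2: one regular cube.* Fix $P\in\mathcal P$, with side $\sigma$ and Lipschitz bound $L$ on $P^+$. If (i) holds, then $B_j(z,\delta)\le2L\epsilon<b$ for $z\in P$ and $\|\delta\|\le\epsilon$. In that case $P$ has no blind points.

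Otherwise let $p$ be the index in (ii). Let $z\in P\cap S$ be blind, with $j$ and $\delta$ as in (6).

Suppose first that $j=p$. Then $z+\delta$ lies outside the convex region on which $h_p$ agrees with its affine piece at $z$. There are at most $m$ such regions. By (5) with $K'=P$, these points $z$ have volume at most $2dm\epsilon\sigma^{d-1}$.

Suppose next that $j\ne p$. Let $v=\nabla h_p(z)$, and let $\delta'$ be the orthogonal projection of $\delta$ onto $v^\perp$. By (6) and (ii),

$$\|\delta-\delta'\|=\frac{|\delta^Tv|}{\|v\|}\le\frac{\gamma_db}{\eta_dL}=\frac{\gamma_{d-1}b}{4L}.$$

Since $\|\delta'\|\le\|\delta\|\le\epsilon$, both $z+\delta$ and $z+\delta'$ lie in $P^+$. Hence

$$B_j(z,\delta')\ge b-2L\|\delta-\delta'\|\ge\frac b2,$$

$$|\delta'^T\nabla h_i(z)|\le\gamma_db+L\|\delta-\delta'\|\le\gamma_{d-1}\frac b2\qquad\forall i\ne j.$$

So $z$ is blind at level $b/2$ for the restrictions of $h_1,\dots,h_k$ to the hyperplane $z+v^\perp$. This is impossible if $d=1$.

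For $d\ge2$, note that $v$ takes at most $m$ values, because $p$ is fixed on $P$. For each value, slice $P\cap S$ by the hyperplanes normal to $v$. The slices have diameter at most $\min\{2,\sqrt d\,\sigma\}$, and their offsets lie in an interval of length $\sqrt d\,\sigma$. Replacing $b$ by $b/2$ at most doubles $\ell$. By induction and Fubini's theorem, these points $z$ have volume at most

$$m\cdot\sqrt d\,\sigma\cdot C(m\ell^2)^{d-1}\epsilon\sigma^{d-2}.$$

*Step 3: summation.* The blind points of $P\cap S$ thus have volume at most $Cm(m\ell^2)^{d-1}\epsilon\sigma^{d-1}$. Sum over $\mathcal P$ using (8), and add the uncovered part. $\square$

### B. Upper-bound Results

Fix a distribution $\nu$ on catalogs. By Fubini's theorem, for almost every $z$ the best arm is $\nu$-almost surely unique. We consider only such $z$. Define

$$\psi_b(z)=\min\left\{1,\ \sup_{\|\delta\|\le\epsilon}\frac{\nu\big(B_U(z,\delta)>b\big)}{\nu\big(|\delta^Tu_U(z)|\ge\gamma_nb\big)+1/T}\right\}.$$

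The ratio compares how often a displacement matters with how often the best arm reveals it. It is lower semicontinuous in $\delta$. The supremum can therefore be taken over a countable set, and $\psi_b$ is measurable.

**Lemma 4.3.** For every $\nu$,

$$\int\psi_b\,d\pi\le C(m\ell^2)^n\,\epsilon\log T.$$

*Proof:* Let $P_k(z)$ be the probability that $z$ is blind at level $b$ for the functions $h_U$ of $k$ independent draws from $\nu$. By Lemma 4.2, $\int P_k\,d\pi\le C(m\ell^2)^n\epsilon$ for every $k$. It suffices to show that

$$\psi_b(z)\le22\sum_kP_k(z),$$

where the sum is over the powers of two $k=1,2,4,\dots$ up to $T$.

Fix $z$ and $\delta$. Let $F$ and $H$ be the events in the numerator and the denominator, and put $p=\nu(F)$ and $q=\nu(H)+1/T$. We may assume $p>0$. If $q>1/4$, then $p/q\le4p\le4P_1(z)$.

Otherwise choose a power of two with $1/(8q)<k\le1/(4q)$, and put $a=\nu(F\cup H)\le p+q$. The point $z$ is blind if, for some $j$, draw $j$ is the first one in $F$ and no other draw is in $H$. Since $(1-q)^k\ge3/4$,

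$$P_k(z)\ge\frac34\sum_{j=1}^kp(1-a)^{j-1}=\frac{3p}{4a}\big(1-(1-a)^k\big)\ge\frac38\min\Big\{\frac pa,\ kp\Big\}\ge\frac3{64}\min\Big\{1,\frac pq\Big\}.$$

Take the supremum over $\delta$. $\square$

**Theorem 4.4.** For i.i.d. catalogs with any distribution $\nu$, Algorithm 1 satisfies

$$\bar R_T\le Cm^nT^{1/3}\log^{2n+3}T.$$

*Proof:* Take $\epsilon=T^{-1/6}$, and let $b$ range over $2^{-i}$ for $1\le i\le\lceil\log_2T\rceil$. For all these values, $\ell\le C\log T$.

Fix $z$, and let $\mathcal F_t$ be the history before $U_t$ is drawn. It determines $\mathcal E_t$ and whether $t$ is settled. We claim that, in a settled timestep,

$$b\,P(\hat r_t>2b\mid\mathcal F_t)\le C\psi_b(z)\Big(E\big[\|u_t\|_t\mid\mathcal F_t\big]+\frac1T\Big). \tag{9}$$

If $\psi_b(z)=1$, this follows from $\hat r_t\le3\|u_t\|_t$ and Markov's inequality. If $\psi_b(z)<1$, then (2) and the independence of $U_t$ from $\mathcal F_t$ give

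$$\begin{aligned}P(\hat r_t>2b\mid\mathcal F_t)&\le\sum_{\delta\in\mathcal E_t}\nu\big(B_U(z,\delta)>b\big)\\&\le\psi_b(z)\sum_{\delta\in\mathcal E_t}\Big[\nu\big(|\delta^Tu_U(z)|\ge\gamma_nb\big)+\frac1T\Big].\end{aligned}$$

Now (3) and Markov's inequality give (9).

We have $\hat r_t\le2/T+4\sum_bb\,\mathbf 1\{\hat r_t>2b\}$. Sum (9) over $b$ and over settled $t$. Lemma 3.1 gives $\sum_t\|u_t\|_t\le C\sqrt T\log T$, so

$$E_z\sum_{t\text{ settled}}\hat r_t\le2+C\sqrt T\log T\sum_b\psi_b(z).$$

By (4) and Lemma 4.3,

$$\bar R_T\le C\epsilon^{-2}\log T+Cm^n\epsilon\sqrt T\log^{2n+3}T.$$

Both $\epsilon^{-2}$ and $\epsilon\sqrt T$ equal $T^{1/3}$. $\square$

## V. ANALYSIS, LOWER BOUNDS

In this section $m\ge n+2$ and $\lambda\le1/(8\sqrt n)$. Policies may be randomized, and may know $T$, $\pi$ and the mechanism that generates the catalogs.

### A. Construction

Every catalog will contain the $n$ arms

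$$\Sigma=\{-\tfrac12e_1\}\cup\{-\tfrac12e_1+\tfrac14e_j:2\le j\le n\}.$$

If $|u^Tx|\le a$ for all $u\in\Sigma$, then every coordinate of $x$ is at most $8a$ in absolute value. So (1) holds.

Let $k\ge1$, $w=1/(4k)$, and $0<s,\epsilon\le w/32$. Put $\kappa=2s/w\le1/16$ and $\tau_i=i/k$ for $0\le i<k$. For a threshold $\theta\in[0,w]$, the catalog $U(\theta)$ consists of $\Sigma$ and the $2k$ arms

$$p_i=\tfrac12(1-\kappa\tau_i^2)e_1+\kappa\tau_ie_2,\qquad q_i=p_i+s\big(e_2-(\tau_i+\theta)e_1\big).$$

All these arms lie in $Z$. Writing $\tau=z_2/z_1$, we have

$$p_i^Tz=\frac{z_1}2\big[1+\kappa\tau^2-\kappa(\tau-\tau_i)^2\big],\qquad(q_i-p_i)^Tz=z_1s(\tau-\tau_i-\theta). \tag{10}$$

For $\omega\le w/2$, define the following subsets of $Z$:

$$\begin{aligned}W&=\{z:\tfrac14\le z_1\le\tfrac12,\ 0\le\tau\le1,\ \|(z_3,\dots,z_n)\|\le\tfrac14\},\\W_i&=\{z\in W:0\le\tau-\tau_i\le w\},\\A_i(\omega)&=\{z\in W_i:z_1\ge\tfrac38,\ \tau-\tau_i\le\omega\}.\end{aligned}$$

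The wedges $W_i$ are disjoint, and $\pi(A_i(\omega))\ge c\omega$.

Let $a_i\in[0,1/4]$ be the number for which $e_2-a_ie_1$ is orthogonal to $p_i$. Pair each $z\in A_i(\omega)$ with

$$z'=z+2\epsilon(e_2-a_ie_1).$$

Then $z_1'\in[1/4,1/2]$, and $\tau$ increases by $2\epsilon(1+a_i\tau)/z_1'\in[4\epsilon,10\epsilon]$. Hence $z'\in W_i$. The pairing is a translation on each $A_i(\omega)$, so

$$2\bar R_T\ge\sum_i\int_{A_i(\omega)}\big[R_T(z)+R_T(z')\big]\,\pi(dz). \tag{11}$$

Let $U_t=U(\theta_t)$, where the thresholds are deterministic or i.i.d. For $z\in A_i(\omega)$, call timestep $t$ *critical* if

$$\epsilon\le\theta_t-(\tau-\tau_i)\le2\epsilon.$$

**Lemma 5.1.** Let $z\in A_i(\omega)$.

(a) The K-L divergence between the rewards of one pull under $z$ and $z'$ is zero for $p_i$, and at most $2\epsilon^2s^2$ for $q_i$. For every other arm, it is at most $C\epsilon^2$ times the regret of that arm under $z$.

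(b) Let $T'\le T$. Let $M$ be the expected number of critical timesteps up to $T'$, and let $K$ be the K-L divergence between the laws of the first $T'$ timesteps under $z$ and $z'$. Then

$$R_T(z)+R_T(z')\ge cs\epsilon Me^{-K}.$$

*Proof:* Since $f'\le1/4$ and $p_i^T(z'-z)=0$, the divergence for arm $u$ is at most

$$\tfrac18\big(u^T(z'-z)\big)^2\le\epsilon^2\|u-p_i\|^2.$$

This settles $p_i$ and $q_i$. It also settles the arms of $\Sigma$, which have regret at least $c$ throughout $W$.

Now let $u\in\{p_j,q_j\}$ with $j\ne i$, and put $y=|\tau-\tau_j|\ge3w$. By (10),

$$(p_i-u)^Tz\ge z_1\Big[\frac\kappa2(y^2-w^2)-sy\Big]\ge\frac{z_1\kappa y^2}4.$$

As $f'\ge1/6$ on $[-1,1]$, the regret of $u$ is at least $c\kappa y^2$. Also $\|u-p_i\|\le3\kappa y$. This proves (a).

In a critical timestep, (10) shows that $q_i$ has regret at least $cs\epsilon$ under $z$, and $p_i$ has regret at least $cs\epsilon$ under $z'$. Every other arm has regret at least $c\kappa w^2\ge cs\epsilon$ under $z$. So the two regrets of any arm sum to at least $cs\epsilon$.

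Let $P$ and $P'$ be the two laws of the history before timestep $t\le T'$. The threshold $\theta_t$ is independent of this history. The two expected regrets at $t$ therefore sum to at least

$$cs\epsilon\cdot\Pr(t\text{ is critical})\int\min(dP,dP').$$

The Bretagnolle–Huber inequality [22, Theorem 14.2] states that $\int\min(dP,dP')\ge\frac12e^{-D(P\|P')}$. Here $D(P\|P')\le K$. Summing over $t$ proves (b). $\square$

By the chain rule, $K$ is the expected sum, under $z$, of the divergences of the individual pulls.

### B. Lower-bound Results

**Theorem 5.2.** Let $T\ge2^{40}$. In each regime there is a catalog mechanism under which every policy satisfies the corresponding bound:

$$\begin{aligned}\text{fixed:}\quad&\bar R_T\ge c\min\{mT^{1/4},\sqrt T\},\\\text{i.i.d.:}\quad&\bar R_T\ge c\min\{(m^2T)^{1/3},\sqrt T\},\\\text{arbitrary:}\quad&\bar R_T\ge c\min\{(mT)^{2/5},\sqrt T\},\\\text{adaptive:}\quad&\bar R_T\ge c\sqrt T.\end{aligned}$$

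*Proof:* Take $k=\lfloor\min\{(m-n)/2,\ 2^{-10}T^{1/4}\}\rfloor$. Then $k\ge c\min\{m,T^{1/4}\}$ and $w^4T\ge2^{32}$. For the first three regimes, use the following parameters.

| Regime | $\theta_t$ | $\epsilon$ | $s$ | $\omega$ |
|---|---|---|---|---|
| Fixed | $2\epsilon$ | $T^{-1/4}$ | $\epsilon$ | $\epsilon$ |
| I.i.d. | uniform on $[0,w]$ | $(w^2/T)^{1/6}$ | $1/(\epsilon\sqrt T)$ | $w/2$ |
| Arbitrary | $w(1-t/T)$ | $(w/T)^{1/5}$ | $\epsilon$ | $w/2$ |

In each row, $w^4T\ge2^{32}$ gives $s\le\epsilon\le w/32$. We claim that, for every $z\in A_i(\omega)$ and a suitable $T'$,

$$s\epsilon M\ge\tfrac12\epsilon^{-2},\qquad K\le C\epsilon^2R_T(z)+2. \tag{12}$$

In the first two rows take $T'=T$. Then $M=T$ and $M=T\epsilon/w$, respectively, so $s\epsilon M=\epsilon^{-2}$. All pulls of $q_i$ together contribute at most $2\epsilon^2s^2T=2$ to $K$. Lemma 5.1(a) bounds the remaining contributions.

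In the third row let $T'$ be the last critical timestep. Then $M\ge\lfloor T\epsilon/w\rfloor=\lfloor\epsilon^{-4}\rfloor$. Because the threshold decreases, every pull of $q_i$ up to time $T'$ has regret at least $c\epsilon^2$ under $z$. Its divergence is at most $2\epsilon^4$. So every pull up to $T'$ has divergence at most $C\epsilon^2$ times its regret. This proves (12).

Either $R_T(z)\ge\epsilon^{-2}$, or $K\le C$ by (12). In the second case we apply Lemma 5.1(b). In both cases,

$$R_T(z)+R_T(z')\ge c\epsilon^{-2}. \tag{13}$$

By (11), $\bar R_T\ge ck\omega\epsilon^{-2}$. In the three rows this has order $kT^{1/4}$, $(k^2T)^{1/3}$ and $(kT)^{2/5}$, as required.

For the adaptive regime, condition the prior on $W$, which loses only a constant factor. Let $\theta_t$ be the posterior mean of $\tau$ given the past, and offer

$$U_t=\Sigma\cup\{0,\ \tfrac12(e_2-\theta_te_1)\}.$$

The positive and negative parts of $\tau-\theta_t$ have equal posterior means, and the arms of $\Sigma$ have regret at least $c$ on $W$. Every arm therefore has posterior expected regret at least $cE[|\tau-\theta_t|\mid\text{past}]$.

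For $z\in W$ with $\tau\le1/2$, compare $z$ with $z+e_2/(8\sqrt t)\in W$. Their values of $\tau$ differ by at least $1/(4\sqrt t)$. The divergence between the two laws of the past is at most $1$. The Bretagnolle–Huber inequality and integration over $z$ give $E|\tau-\theta_t|\ge c/\sqrt t$. Sum over $t$. $\square$

As usual for minimax bounds, these catalogs may depend on $T$. The exponent $2/5$ persists when both the sequence and the preference vector are held fixed, so the exponent in Corollary 3.7 is also sharp.

**Corollary 5.3.** There is one sequence of catalogs with $n+2$ arms such that every policy has

$$\limsup_{T\to\infty}T^{-2/5}R_T(z)\ge c$$

on a set of $\pi$-measure at least $c$.

*Proof:* Take $k=1$. Concatenate sequences from the third row, with lengths $T_1,T_2,\dots$ satisfying $T_1\ge2^{40}$ and $\sum_{j<l}T_j\le T_l^{2/5}$. For the pair $z,z'$ used in block $l$, all earlier blocks add at most $\epsilon^2T_l^{2/5}\le1$ to $K$. The proof of (13) then gives

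$$R_{2T_l}(z)+R_{2T_l}(z')\ge cT_l^{2/5}\qquad\forall z\in A_0(1/8).$$

Thus $\pi(R_{2T_l}\ge cT_l^{2/5})\ge c$ for every $l$. The set of points lying in infinitely many of these sets also has measure at least $c$. $\square$

### C. Necessity of Both Phases

The next result shows that a policy which rarely pulls clearly bad arms cannot improve on the exponent $1/2$.

**Theorem 5.4.** Let $1\le\Gamma\le T^{1/4}/128$. There is a fixed catalog with $n+2$ arms on which every policy satisfies

$$\int E_z\sum_{t\le T}r_t^2\,\pi(dz)\le\Gamma\quad\Longrightarrow\quad\bar R_T\ge\frac{c\sqrt T}\Gamma.$$

*Proof:* Take $k=1$, $\epsilon=1/(128\Gamma)$, $s=1/(\epsilon\sqrt T)\le\epsilon$ and $\theta_t=2\epsilon$. The only arms other than $p_0$ and $q_0$ are those of $\Sigma$, and they have regret at least $c$. For $z\in A_0(\epsilon)$, Lemma 5.1(a) therefore gives

$$K\le2+C\epsilon^2E_z\sum_tr_t^2.$$

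Since $\pi(A_0(\epsilon))\ge c\epsilon$, Markov's inequality shows that $E_z\sum_tr_t^2\le C\Gamma/\epsilon$ on at least half of $A_0(\epsilon)$. There $K\le C$ and $M=T$, so $R_T(z)+R_T(z')\ge c\sqrt T$. Apply (11). $\square$

**Corollary 5.5.** Consider the optimistic policy that always uses the Phase 2 rule, and Thompson sampling with the true prior $\pi$. For every large $T$ there is a fixed catalog with $n+2$ arms on which both have $\bar R_T\ge c\sqrt T/\log^2T$. On the same catalog, Algorithm 1 has $\bar R_T\le CT^{1/4}\log T$.

*Proof:* We check the hypothesis of Theorem 5.4 with $\Gamma=C\log^2T$. For the optimistic policy, it follows from Lemma 3.1 and the bound $r_t\le3\|u_t\|_t$ in good timesteps.

Thompson sampling pulls $u_t=u_U(y_t)$, where $y_t$ has the same conditional law as $z^*$ given the past. With probability at least $1-2t^{-2}$, both vectors are within $\beta_t$ of $\hat z_t$ in $V_t$-norm. In that case

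$$r_t\le\big(u_U(z^*)-u_t\big)^T(z^*-y_t)\le2\|u_U(z^*)\|_t+2\|u_t\|_t.$$

The two norms have the same law, so $Er_t^2\le16E\|u_t\|_t^2+2t^{-2}$. Now apply Lemma 3.1. The last claim is Theorem 3.6(a). $\square$

**Remark 5.6.** Scheduled exploration alone also gives $\sqrt T$. Suppose a policy uses only the outcomes of $N\ge1$ prescheduled pulls from $\Sigma$, as the algorithm of [1] does when $\Sigma$ is its exploration set. Take $k=1$, $s=1/128$, $\epsilon=s/\sqrt N$ and $\theta_t=2\epsilon$. After the unused outcomes are deleted from the history, $K\le C$. Lemma 5.1(b) and (11) give $\bar R_T\ge cT/N$. The scheduled pulls give $\bar R_T\ge cN$. Hence $\bar R_T\ge c\sqrt T$.

## VI. CONCLUSIONS

We have determined what a finite catalog is worth when it is chosen without knowledge of the preference vector. The optimal regret exponent is $1/4$, $1/3$, $2/5$ or $1/2$, according to whether the catalogs are fixed, i.i.d., arbitrary or adaptive. A single algorithm attains all four, by spending on forced exploration as much as its optimistic phase might have lost.

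For fixed and arbitrary catalogs, the bounds match in both $m$ and $T$ up to one factor of $\log T$. They connect the two cases studied in [1]: the advantage of a finite catalog over the sphere disappears when $m$ reaches order $T^{1/4}$.

For i.i.d. catalogs, we have found the exponent of $T$ but not the correct dependence on $m$. We have also not optimized the dependence on $n$ and $\lambda$. Multiple plays and a time-dependent $z^*$ are natural further directions.
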